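# A regularity theorem for large cascades in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Scalable heuristics for influence maximization replace the independent cascade model by arborescences built from pairwise influence. We ask what structure of this kind the true model has. Our results cover every finite undirected network with symmetric propagation probabilities, including critical ones, and concern cascades that reach at least an ε fraction of the nodes. We show that: (a) the nodes can be divided in advance into poly(1/ε) cells so that, up to expected error ε, each cell takes part in at most one large cluster of the live-edge graph; (b) the expected density of the second largest cluster and the second eigenvalue of the normalized matrix of pairwise influence probabilities are polynomially equivalent; and (c) with exp(poly(1/ε)) cells, randomly sampled nodes are connected approximately like the leaves of stars whose centers are randomly merged. No sprinkling, degree bound, expansion or symmetry of the graph is required. As an application, the giant component is unique at all retention probabilities simultaneously on Cayley graphs of large nonabelian finite simple groups, for arbitrary generating sets.

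**Keywords** Independent cascade model · Bond percolation · Giant component · Regularity lemma

## 1 Introduction

Suppose a company gives a product to a few members of a social network, and the product goes viral. Before the campaign, the company would like to know what such an outbreak can look like. Is there one large audience, which the seeds either ignite or miss? If there are several, are their boundaries a feature of the network, or are they redrawn at random each time?

The standard setting for this question is the independent cascade (IC) model of Kempe et al. (2003). Wang et al. (2012) proved that its influence spread is #P-hard to compute. They replaced it by the maximum influence arborescence model, which is assembled from pairwise quantities and evaluated by a recursion on trees. That model is designed for local influence. In one experiment they also saw the spread jump after a few seeds and then level off, and attributed this to a single large component of the live-edge graph.

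Such components are understood on special graph families. On an arbitrary network they could be much more complicated. To see the difficulty, take a Poisson(1) number of independent uniform bipartitions of n nodes and form their common refinement. This random partition is a monotone function of independent bits, so it obeys the Harris inequality. Every pair lies in a common block with probability e^{−1/2}. Yet with probability about 1/e there are exactly two large blocks, and no fixed division of the nodes predicts them. We prove that an undirected network cannot behave like this.

### 1.1 Our contribution

Throughout, the network is undirected and each edge has the same propagation probability in both directions. Cascades are then unions of clusters of bond percolation.

Our main result, Theorem 1, is a packing bound. Call two nodes ε-separated if, with probability at least ε, they lie in different clusters that each hold an ε fraction of the network. We show that a set of pairwise ε-separated nodes has at most poly(1/ε) members. This has three consequences.

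* **Polynomial regularity (Theorem 2).** There is a fixed partition into poly(1/ε) cells that the large clusters respect, up to expected error ε. A randomized algorithm finds it in nearly linear time for fixed ε.
* **A spectral criterion (Theorem 3).** Let m_j be the density of the jth largest cluster. Let λ_j be the jth eigenvalue of the matrix of pairwise influence probabilities, divided by n. Then E m_j ≤ Cλ_j^c for absolute constants C, c > 0, and conversely λ_2 ≤ 4(E m_2)^{1/2}. Pairwise influence therefore decides whether the giant component is unique.
* **An arborescence model (Theorem 4).** With exponentially many cells, the connection pattern of randomly sampled nodes is close to that of stars with randomly merged centers. In this form, the tree recursion of Wang et al. is provably accurate.

These are structural results. Our exponents are large, we report no experiments, and we claim no new approximation ratio for seed selection.

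### 1.2 Related work

Khanna and Lucier (2014) used percolation on arbitrary graphs to show that greedy seed selection beats 1 − 1/e on undirected networks. Feng et al. (2026) gave a randomized approximation scheme for two-terminal reliability, settling a problem recalled by Wang et al. (2012). Neither work describes the shape of large cascades.

The closest earlier results concern uniqueness of the giant component. Alon et al. (2004) proved it for bounded-degree expanders, and Bollobás et al. (2010) for dense graphs with an irreducible limit. Easo and Hutchcroft (2021) settled the supercritical case for finite transitive graphs. Their argument compares two retention probabilities and does not cover the critical regime. Aldous (2016) studied the emergence of the giant on general weighted graphs.

On infinite unimodular transitive graphs, Lyons and Schramm (1999) characterized uniqueness by a uniform lower bound on connection probabilities. Easo and Hutchcroft point out that this criterion fails on finite graphs. Theorem 3 supplies a criterion that holds on all finite graphs and at all parameters.

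Several of our tools are borrowed. Splitting a cluster into edge-disjoint pieces before applying the BK inequality follows Hutchcroft (2021). Resampling along a decision tree, and the resulting Harris inequality, appear in Gladkov (2024). The random marks in Lemma 4 are the usual ghost field. Theorem 4 uses the energy increment of Szemerédi's regularity lemma, and Corollary 1 uses the eigenvalue multiplicity argument familiar from Gowers (2008).

**Paper organization.** Section 2 gives the model and three inequalities. Section 3 proves the packing bound. Section 4 derives its consequences. Section 5 lists open questions.

## 2 IC model and correlation inequalities

Let G = (V, E) be a finite undirected graph with n nodes and probabilities p_e ∈ [0, 1]. The random set ω of *open* edges contains each e independently with probability p_e. Its components are *clusters*, and C_a is the cluster of a. In the IC process each edge is tried at most once. Hence the set activated by seeds S has the law of ∪_{a∈S} C_a. We write a ↔ b if b ∈ C_a, and τ(a, b) = P(a ↔ b). *Percolation on H* ⊆ E means ω ∩ H.

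We use two classical facts. Increasing functions of ω have nonnegative covariance (Harris 1960). Two increasing events occur with edge-disjoint open witnesses with probability at most the product of their probabilities (the BK inequality, van den Berg and Kesten 1985).

Fix a probability measure μ on V, called *mass*. A cluster is *s-large* if its mass is at least s. Define

$$X_a^s=\mathbf 1[\mu(C_a)\ge s],\qquad \Theta_s=\int X_a^s\,d\mu(a),\qquad N_s=\sum_C\min\{1,\mu(C)/s\}.$$

We have 0 ≤ N_s ≤ 1/s. The function N_s is decreasing in ω, and it drops by 1 when two s-large clusters merge. Let D^s_{ab} indicate that a and b lie in different s-large clusters, and put d_s(a, b) = E D^s_{ab}. The letters C and c, when used as constants, are positive and absolute.

**Lemma 1** *For every increasing f,*

$$\mathbb E[fD^s_{ab}]\ge d_s(a,b)\,\mathbb Ef+\operatorname{Cov}(f,N_s).$$

*Proof* Opening an edge can decrease D^s_{ab} only by merging two s-large clusters. So D^s_{ab} − N_s is increasing, and the Harris inequality applies. □

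**Lemma 2** *For every f : V → ℝ, we have Var(∫ f(a)X_a^s dμ) ≤ 3s∫ f² dμ. In particular, Var Θ_s ≤ 3s.*

*Proof* Attach many leaves to each node by edges of probability 1. Move the node's mass to its leaves, and give them its value of f. We may thus assume that all mass sits on leaves, each of mass less than s.

Root a spanning tree of each s-large cluster at an original node. While its remaining mass is at least 3s, choose a deepest node whose subtree has mass at least s. Detach a group of that node's child branches of total mass in [s, 2s). This divides the tree into edge-disjoint connected pieces with masses in [s, 3s).

If two leaves a and b lie in different pieces, the events X_a^s = 1 and X_b^s = 1 have disjoint witnesses. By Harris and BK,

$$0\le\operatorname{Cov}(X_a^s,X_b^s)\le \mathbb P(a,b\text{ lie in one piece}).$$

The variance is therefore at most E Σ_P (∫_P |f| dμ)², summed over pieces P. Cauchy–Schwarz finishes the proof. □

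An *exploration* reveals distinct edges e_1, e_2, … of ω. Each choice, and the decision to stop, depends only on the states already seen. Let ω′ be an independent copy of ω. Let ω^t agree with ω′ on e_1, …, e_t and with ω elsewhere, and let ω̃ be the last of these configurations. Then ω̃ has the law of ω and is independent of the history of the exploration.

Given an edge e and a function g(x, y) of two configurations, let ∂g be the value with e open in x minus the value with e closed in x. Define ∂′g in the same way using y. For a function h(e, x, y), put

$$\langle h\rangle=\mathbb E\sum_t p_{e_t}(1-p_{e_t})\,h(e_t,\omega,\omega^{t-1}).$$

**Lemma 3** *We have E g(ω, ω) − E g(ω, ω̃) = ⟨∂∂′g⟩. For increasing f_1 and f_2,*

$$\langle\partial f_1\,\partial' f_2\rangle\le\operatorname{Cov}(f_1,f_2),\qquad \langle\partial f_1\,\partial' f_1\rangle=\tfrac12\mathbb E\big(f_1(\omega)-f_1(\tilde\omega)\big)^2 .$$

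*Proof* At step t, condition on everything except the two states of e_t. Using one shared bit instead of two independent bits adds p_{e_t}(1 − p_{e_t})∂∂′g to the expectation. Summing over t gives the first identity.

For g = f_1(x)f_2(y), every term is nonnegative. Continuing until all edges are revealed can only increase the sum, and makes it equal to the covariance. The last identity holds because ω and ω̃ have the same law. □

## 3 Separated sets are small

**Theorem 1** *Let G be any finite undirected network, μ any mass, and 0 < ε ≤ 1/2. If R ⊆ V satisfies d_ε(a, b) ≥ ε for all distinct a, b ∈ R, then |R| ≤ ε^{−C}.*

The proof has two halves that contradict each other when R is too large. First, we find an exploration that exhibits an open path between two nodes of R while almost never cutting a large cluster in two. Lemma 3 then shows that resampling the explored edges rarely puts these nodes in different large clusters. Second, the resampled configuration is a fresh one, so the hypothesis says that it does so fairly often.

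Let ℓ be a large absolute integer and put

$$\xi=\lceil1/\varepsilon\rceil^{-\ell},\quad \alpha=\xi^{3/2},\quad w=\xi^4,\quad \zeta=\xi^5,\quad \beta=\xi^{20},\quad \Lambda=\xi^{-1/10}.$$

Write x ≲ y if x ≤ C(ε^{−1} log(1/ξ))^C y, with C independent of ℓ. For fixed c > 0, a quantity that is ≲ ξ^c falls below any prescribed constant multiple of ε⁴ once ℓ is large, uniformly in ε. Assume for contradiction that |R| ≥ ξ^{−50}.

Write N and D_{ab} for N_ε and D^ε_{ab}, defined using μ. **All other masses in this section refer to the uniform measure ν on R.** Call a cluster, and each of its nodes, *alive* if its mass is at least β. An isolated node is never alive. Let A be the number of alive clusters.

### 3.1 Every subgraph has few alive clusters

**Lemma 4** *For percolation on any H ⊆ E, and every s ∈ [β, 1],*

$$\mathbb E\,\nu\{a:\beta\le\nu(C_a)\le s\}\lesssim s,\qquad \mathbb EA^3\lesssim1 .$$

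*Proof* Fix U ⊆ V and a set H′ of edges inside U. Let

$$Q=\sum_{a,b\in U}\nu(a)\nu(b)\,\mathbf 1[a\leftrightarrow b\text{ in }\omega\cap H'].$$

Each indicator is increasing and vanishes when D_{ab} = 1. Applying Lemma 1 to each pair of distinct nodes of R gives

$$\varepsilon\,(\mathbb EQ-1/|R|)\le-\operatorname{Cov}(Q,N)\le\varepsilon^{-1}\sqrt{\operatorname{Var}Q}.\tag{3.1}$$

Two connections in different clusters occur disjointly. So BK gives Var Q ≤ E Σ_C ν(C)⁴, summed over the clusters of ω ∩ H′ in U.

Now mark each node a independently with probability 1 − e^{−ν(a)/s}. Let U be the union of the unmarked clusters of an auxiliary percolation on H, and let H′ consist of the edges of H inside U. Given U, the auxiliary configuration inside U is percolation on H′. Hence the average of E Q is

$$f(s)=\mathbb E\sum_C\nu(C)^2e^{-\nu(C)/s},$$

where the sum is over the clusters of percolation on H. Since x²e^{−x/2} ≤ 3, the average of Var Q is at most 3s²f(2s). Averaging (3.1) and using 1/|R| ≤ s², we get

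$$\frac{f(s)}{s^2}\le1+4\varepsilon^{-2}\sqrt{\frac{f(2s)}{(2s)^2}} .$$

Also f(s) ≤ s² for s ≥ 1. Downward induction gives f(s) ≤ 25ε^{−4}s² for all s ≥ β.

Thus the expected number of clusters with mass in [s, 2s] is ≲ 1. Summing over dyadic scales proves the first claim, and shows that B = max_H E A satisfies B ≲ 1.

Finally, reveal whole clusters one at a time. After each one, what remains is percolation on a smaller edge set. Induction on j gives $\mathbb E\binom Aj\le B^j$, which proves the second claim. □

Define

$$\Psi=\sum_{C:\ \nu(C)\ge w}\min\{1,\nu(C)/\alpha\},\qquad\text{so that}\qquad N_\alpha=\Psi+\frac{1-\Theta_w}{\alpha}.\tag{3.2}$$

We have Ψ ≤ A and 0 ≤ Θ_β − Θ_α ≤ αA. By Lemmas 2 and 4, on every H,

$$\operatorname{Var}(\Theta_w/\alpha)\le3\xi,\qquad \operatorname{Var}N_\alpha\lesssim1,\qquad \operatorname{Var}\Theta_\alpha\lesssim\alpha^2.\tag{3.3}$$

### 3.2 An extremal subgraph

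Let θ_H(a) be the probability that a is alive in percolation on H, and let κ = ε/4. Choose H ⊆ E to maximize

$$\mathbb EA(\omega\cap H)+\Lambda\int(\theta_H^2-\kappa\theta_H)\,d\nu ,$$

and write θ = θ_H. The first term makes it hard to split clusters further without losing mass. The term −κθ_H will ensure that the lost mass is not carried only by nodes that are rarely alive.

Each node of R lies in a cluster of μ-mass at least ε with probability at least ε. There are at most 1/ε such clusters. So ∫θ_E dν ≥ ε − β/ε ≥ ε/2, and hence ∫(θ_E² − κθ_E) dν ≥ ε²/8. Comparing H with E and using Lemma 4 gives

$$\int\theta^2\,d\nu\ge\varepsilon^2/16.\tag{3.4}$$

For every F ⊆ H we have θ_{H∖F} ≤ θ. Maximality therefore gives

$$\mathbb EA(\omega\cap H\setminus F)-\mathbb EA(\omega\cap H)\le\Lambda\int(2\theta-\kappa)(\theta-\theta_{H\setminus F})\,d\nu.\tag{3.5}$$

Separation survives in H in the following form. Let d′(a, b) be the probability that a and b lie in different α-large clusters of percolation on H.

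**Lemma 5** *We have d′(a, b) ≥ εθ(a)θ(b) − ρ(a, b) on R × R, where ρ ≥ 0 and ∬ρ dν dν ≲ α.*

*Proof* Let I_a indicate that a is alive in ω ∩ H. Both I_aI_b and I_a + I_b − I_aI_b are increasing. For a ≠ b, Lemma 1 and Harris give

$$\mathbb E[I_aI_bD_{ab}]\ge\varepsilon\theta(a)\theta(b)+\operatorname{Cov}(I_a+I_b,N).$$

The covariance is nonpositive, and by Lemma 2 its average is at least −2√(3β)/ε.

When I_aI_bD_{ab} = 1, the two nodes lie in different alive clusters of ω ∩ H. By Lemma 4, the average probability that one of these has mass below α is ≲ α. The diagonal a = b has measure 1/|R|. □

For the rest of this section, ω denotes percolation on H.

### 3.3 The exploration

When the revealed set is F, call φ(F) = ∫θ_{H∖F} dν the *clock*. Deleting one edge lowers Θ_β by at most 2β, so revealing one edge lowers the clock by at most 2β.

A *probe from v* repeatedly reveals the first unrevealed edge of H that touches a node joined to v by revealed open edges. The node v itself counts as joined. The probe stops when the clock has fallen by at least ζ since it began. It also stops if no such edge remains, and we then call it *exhausted*. In either case the clock falls by at most 2ζ.

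Let M = 1/ξ, r = ξ/ζ and q = r + M. Draw b_0, b_1, …, b_M independently from ν and independently of ω. Run r probes from b_0, and then one probe from each of b_1, …, b_M.

Let F_i be the set revealed after i probes. Let Y_i be the set of *lost* nodes, which are those alive in ω but not in ω ∖ F_i. Given the history, ω ∖ F_i is percolation on H ∖ F_i. So E ν(Y_i) equals the expected fall of the clock, and is at most 4ξ. Every revealed open edge lies in the cluster of a sampled node, and Y_r lies in the cluster of b_0.

Let 𝒢 be the event that

$$|\Theta_\beta(\omega\setminus F_i)-\varphi(F_i)|\le\zeta/3\qquad\text{for all }0\le i\le q .$$

By Lemma 2 and Chebyshev's inequality, P(𝒢^c) ≤ 27(q + 1)β/ζ² ≤ 81ξ⁶. On 𝒢, each probe loses mass at most 3ζ. In particular, on 𝒢,

$$\nu(Y_q)\le4\xi,\qquad \nu(Y_q\setminus Y_r)\le3\xi^4.\tag{3.6}$$

Let ℬ be the event that the cluster of b_0 in ω has mass in [β, 10ξ). Lemma 4 gives P(ℬ) ≲ ξ.

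For each cluster of ω, count the alive clusters of ω ∖ F_i inside it beyond the first. Let Z_i be the total of these counts.

**Lemma 6**

*(a) E Z_i ≲ Λξ for every i.*

*(b) E[θ(b_0) ∫_{Y_r} θ dν] ≥ ε³ξ/400.*

*(c) On 𝒢, every b_j ∈ Y_r is joined to b_0 by revealed open edges at the end.*

*Proof* Let L_i count the alive clusters of ω that are entirely lost. Then A(ω ∖ F_i) − A(ω) = Z_i − L_i. Averaging (3.5) over the history gives, for each fixed sample,

$$\mathbb E[Z_i-L_i]\le\Lambda\,\mathbb E\int_{Y_i}(2\theta-\kappa)\,d\nu.\tag{3.7}$$

On 𝒢, an entirely lost cluster either contains b_0 and has mass at most 4ξ, or contains another b_j and has mass at most 3ξ⁴. Always L_i ≤ M + 1. Averaging over the sample and using Lemma 4,

$$\mathbb EL_i\lesssim\xi+M\xi^4+M\xi^6\lesssim\xi .$$

Together with (3.7), this proves (a).

For (b), suppose that 𝒢 ∖ ℬ occurs and b_0 is alive. An exhausted probe from b_0 would lose its whole cluster, of mass at least 10ξ, contrary to (3.6). So the first r probes lower the clock by at least ξ, and ν(Y_r) ≥ ξ/2. By (3.4),

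$$\mathbb E[\theta(b_0)\nu(Y_r)]\ge\tfrac\xi2\big(\varepsilon^2/16-\mathbb P(\mathcal G^c\cup\mathcal B)\big)\ge\varepsilon^2\xi/40 .$$

Multiply (3.7), with i = r, by θ(b_0) and average over the sample. This gives

$$2\,\mathbb E\Big[\theta(b_0)\int_{Y_r}\theta\,d\nu\Big]\ge\kappa\varepsilon^2\xi/40-\mathbb EL_r/\Lambda ,$$

which proves (b).

For (c), let j ≥ 1, and let K be the set joined to b_j by revealed open edges after its probe. Suppose b_0 ∉ K. Then K touches no open edge of F_r, because all those edges are joined to b_0. So K lies in the cluster of b_j in ω ∖ F_r, which is not alive. The probe therefore loses no mass.

On 𝒢 the clock then falls by at most 2ζ/3 during this probe, so the probe was exhausted. Hence K is the whole cluster of b_j in ω. That cluster contains b_0, since b_j ∈ Y_r. This is a contradiction. □

### 3.4 Resampling barely changes the number of large clusters

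Let ω̃ be obtained from ω by resampling F_q.

**Lemma 7** *E(N_α(ω) − N_α(ω̃))² ≲ ξ^{1/5}.*

*Proof* Delete the revealed edges from ω in the order in which they were revealed. Let 𝒱 be the total variation of Ψ along this sequence.

The same deletions applied to ω̃ have the same expected total variation. Indeed, given the history before step t, both configurations with e_1, …, e_{t−1} deleted are percolation on the remaining edges, and e_t is determined. The two sequences also end in the same configuration. Hence

$$\mathbb E|\Psi(\omega)-\Psi(\tilde\omega)|\le2\,\mathbb E\mathcal V.\tag{3.8}$$

Along the sequence for ω, the net increase of Ψ is at most Z_q. A decrease can occur only when a cluster of mass in [w, 2α) splits. It is then at most 1/α times the mass of the parts lighter than w.

Let W be the set of nodes whose cluster mass at some step *falls* from [w, 2α) to below w. A node falls at most once, so

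$$\mathcal V\le Z_q+2\nu(W)/\alpha .$$

The nodes of W still alive at the end have expected mass ≲ w, by Lemma 4 applied to H ∖ F_q. Those in Y_q ∖ Y_r have expected mass at most 2Mζ = 2ξ⁴.

It remains to bound W ∩ Y_r. Work on 𝒢 ∖ ℬ, and suppose that some a ∈ W is lost during probe i ≤ r. We claim that Z_{i−1} + Z_i ≥ 1.

The cluster of b_0 in ω contains a and has mass at least 10ξ. At least 6ξ of it stays alive throughout. It is therefore enough to find an alive piece of it with mass below 2α, at time i − 1 or at time i. If a fell before probe i, its cluster at time i − 1 is such a piece. Otherwise it fell during probe i, out of a cluster of mass in [w, 2α). That probe loses at most 3ζ < w, so part of this cluster is alive at time i. The claim follows.

By Lemma 6(a),

$$\mathbb E\nu(W\cap Y_r)\le3\zeta\sum_{i=1}^r\mathbb E(Z_{i-1}+Z_i)+4\xi\,\mathbb P(\mathcal B)+\mathbb P(\mathcal G^c)\lesssim\Lambda\xi^2 .$$

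So E𝒱 ≲ Λξ²/α = ξ^{2/5}.

Put Δ = Ψ(ω) − Ψ(ω̃). By (3.8), Lemma 4 and Cauchy–Schwarz,

$$\mathbb E\Delta^2\le(\mathbb E|\Delta|\;\mathbb E|\Delta|^3)^{1/2}\lesssim\xi^{1/5}.$$

Equations (3.2) and (3.3) complete the proof. □

### 3.5 Proof of Theorem 1

Say that an index j ≥ 1 is a *conflict* for (x, y) if b_0 and b_j lie in the same α-large cluster of x and in different α-large clusters of y. Let g(x, y) indicate that some conflict exists. Note that g(x, x) = 0.

**Conflicts are rare.** Write X_i for X^α_{b_i}. Given an edge e, let J and J′ indicate that opening e merges two α-large clusters in x and in y, respectively. We claim that

$$-\partial\partial'g\le2\Big(JJ'+J\sum_i\partial'X_i+J'\sum_i\partial X_i+\sum_{i\ne j}\partial X_i\,\partial'X_j\Big).\tag{3.9}$$

The left side is at most 2. It vanishes unless, in each of x and y, opening e merges two large clusters or changes some X_i.

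Suppose this happens but the right side is zero. Then J = J′ = 0, and a single indicator X_i changes, the same one in both configurations. Conflicts involving b_i can occur only when e is open in both. Other conflicts do not depend on e. So ∂∂′g ≥ 0, which proves (3.9).

We have J ≤ ∂(−N_α) and J′ ≤ ∂′(−N_α). Apply Lemma 3 for each fixed sample, and then average. Using (3.3) and Lemma 7,

$$\begin{aligned}\mathbb Eg(\omega,\tilde\omega)&\le\mathbb E\big(N_\alpha(\omega)-N_\alpha(\tilde\omega)\big)^2+4(M+1)\operatorname{Cov}(\Theta_\alpha,-N_\alpha)+2(M+1)^2\operatorname{Var}\Theta_\alpha\\&\lesssim\xi^{1/5}+M\alpha+M^2\alpha^2\lesssim\xi^{1/5}.\end{aligned}\tag{3.10}$$

**Conflicts are common.** Let S be the set of nodes b_j, j ≥ 1, joined to b_0 by revealed open edges. The history determines S, and ω̃ is independent of the history. The probability that some b_j, j ≥ 1, lies with b_0 in an ω-cluster of mass below α is at most Mα. Therefore

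$$\mathbb Eg(\omega,\tilde\omega)\ge\mathbb E\max_{b\in S}d'(b,b_0)-M\alpha ,$$

where an empty maximum is zero.

Let b* be the first of b_1, …, b_M that lies in Y_r, if there is one. On 𝒢 it belongs to S, by Lemma 6(c). The set Y_r depends only on ω and b_0. Given these, if ν(Y_r) ≤ 4ξ, the law of b* on Y_r has density at least M(1 − 4ξ)^M ≥ M/100 with respect to ν. Hence

$$\mathbb Eg(\omega,\tilde\omega)\ge\frac M{100}\,\mathbb E\int_{Y_r}d'(b,b_0)\,d\nu(b)-M\alpha-(M+1)\mathbb P(\mathcal G^c).$$

By Lemmas 5 and 6(b), the right side is at least ε⁴/40000 minus a term ≲ ξ^{1/2}. For large ℓ this contradicts (3.10). So |R| < ξ^{−50} ≤ ε^{−100ℓ}. □

## 4 Hub model and its algorithm

We return to percolation on all of E and to an arbitrary mass μ.

### 4.1 Polynomially many cells

Given a partition of V into cells and a configuration ω, assign each cell to an ε-large cluster that holds the most of its mass, if there is one. The *misplaced mass* z(ω) is the mass of the nodes that lie in an ε-large cluster to which their cell is not assigned.

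**Theorem 2** *For every finite undirected network, every μ and every 0 < ε ≤ 1/2, there is a partition into at most ε^{−C} cells with E z ≤ ε. It can be found with probability at least 1 − 1/n in time O(ε^{−C}(n + |E|) log n).*

**Algorithm 1** Cells(G, μ, ε)

1. Set s = ε^{26}.
2. Call a *regular* if E X_a^s ≥ ε and −Cov(X_a^s, N_ε) ≤ ε⁸. Put all other nodes in one cell.
3. Scan the regular nodes. If d_s(a, h) < s for an existing hub h, add a to the cell of one such hub. Otherwise make a the hub of a new cell.

*Proof* Decreasing the threshold ε can only increase z. It therefore suffices to obtain E z = O(ε). By Theorem 1, the algorithm creates at most s^{−C} hubs.

The numbers −Cov(X_a^s, N_ε) are nonnegative, and by Lemma 2 their mean is at most √(3s)/ε. So the nodes failing the second test have mass O(ε⁴). The nodes failing the first test contribute at most ε to E z.

Let a and b have the same hub h. If D^ε_{ab}X_h^s = 1, then D^s_{ah} + D^s_{bh} ≥ 1. Lemma 1 gives

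$$2s\ge\varepsilon\,d_\varepsilon(a,b)-\varepsilon^8 ,$$

so d_ε(a, b) = O(ε⁷).

Let x_1 ≥ x_2 ≥ … be the fractions of this cell's mass lying in the ε-large clusters. Then

$$\Big(\sum_{j\ge2}x_j\Big)^2\le\sum_{i\ne j}x_ix_j .$$

The expectation of the right side is an average of d_ε over pairs in the cell. So the expected misplaced fraction of the cell is O(ε).

To run the algorithm, sample O(s^{−2}ε^{−2} log n) live-edge graphs and label their clusters. By Hoeffding's inequality, with probability at least 1 − 1/n all the required quantities are estimated to within s/4. The hubs are then (s/2)-separated, and the bounds above change only by constant factors. Each node is compared with at most ε^{−C} hubs, which gives the running time. □

In terms of cascades, let L be the union of the ε-large clusters. For all seed sets S simultaneously, the activated set is the intersection of L with a union of cells, up to mass z + ε|S|.

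### 4.2 Spectral bounds from pairwise influence

Let T be the operator on L²(μ) with kernel τ. Its quadratic form is the expectation of

$$Q_\omega(f)=\sum_C\Big(\int_Cf\,d\mu\Big)^2 .$$

So T is positive semidefinite, and its trace is 1. Let λ_1 ≥ λ_2 ≥ … be its eigenvalues, and let m_1 ≥ m_2 ≥ … be the cluster masses. Pad both lists with zeros.

**Theorem 3** *For every finite undirected network, every μ and every j,*

$$\mathbb Em_j\le C\lambda_j^{\,c}.$$

*Moreover, λ_2 ≤ 4(E m_2)^{1/2} and E|m_1 − E m_1| ≤ Cλ_2^c.*

*Proof* Let E m_j = 2δ > 0, so that P(m_j ≥ δ) ≥ δ. Apply Theorem 2 with ε = δ²/8, obtaining r ≤ δ^{−C} cells. With probability at least δ/2, both m_j ≥ δ and z ≤ δ/4 hold.

On this event, let C_1, …, C_j be the heaviest clusters, and let U_i be the union of the cells assigned to C_i. The matrix with entries μ(C_i ∩ U_l) has diagonal entries at least δ − z. Its other entries sum to at most z. Its least singular value is therefore at least δ/2. Hence

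$$Q_\omega(f)\ge(\delta^2/4)\|f\|^2$$

on the j-dimensional span of the indicators of U_1, …, U_j.

Compress T to the space of functions constant on cells. Let 𝒲 be the orthogonal complement, in this space, of the top j − 1 eigenvectors. The trace of T on 𝒲 is at most rλ_j, by interlacing. On the event above, 𝒲 meets the j-dimensional span, so the trace of Q_ω on 𝒲 is at least δ²/4. Taking expectations gives rλ_j ≥ δ³/8. This proves the first claim.

For the second, take a unit vector f orthogonal to the function a ↦ E X_a^s. Always Q_ω(f) ≤ 1. If m_2 < s, then Q_ω(f) ≤ s + (∫fX^s dμ)². Lemma 2 gives

$$\lambda_2\le4s+\mathbb Em_2/s ,$$

and we optimize over s.

Finally, |m_1 − Θ_s| ≤ s whenever m_2 < s. By Lemma 2,

$$\mathbb E|m_1-\mathbb Em_1|=O(\sqrt s+\mathbb Em_2/s).$$

Optimize over s and apply the first claim. □

For uniform μ, this identifies the networks with a single viral audience. The fraction activated by any nonempty seed set S differs from

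$$(\mathbb Em_1)\cdot\mathbf 1[S\text{ meets the heaviest cluster}]$$

by O(|S|λ_2^c) in expectation. This is the undirected counterpart of the plateau observed by Wang et al. (2012).

Theorem 3 also gives uniqueness throughout the percolation process. Give the edges independent uniform labels in [0, 1], and at time p open those with label at most p.

**Corollary 1** *Let a group of automorphisms act transitively on a finite graph, and let μ be uniform. Suppose that every nonzero invariant space of mean-zero functions has dimension at least d. Then*

$$\mathbb E\sup_{0\le p\le1}m_2(p)\le Cd^{-c}.$$

*Proof* At each p, the operator T commutes with the group, and the constant function is a top eigenvector. So λ_2 has multiplicity at least d, and λ_2 ≤ 1/d. By Theorem 3, E m_2(p) ≤ δ for all p, where δ = Cd^{−c}. We may assume δ < 1.

Put s = δ^{1/2} and t = δ^{1/8}. The function E Θ_s(p) is continuous and nondecreasing. Choose O(1/t) times p_i, including 0 and 1, between which it grows by at most t. By Lemma 2 and Markov's inequality, with probability 1 − O(t) every p_i satisfies m_2 < s and |Θ_s − E Θ_s| ≤ t.

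On this event, suppose that p_i ≤ p ≤ p_{i+1} and m_2(p) ≥ s. Then

$$m_1(p)+m_2(p)\le\Theta_s(p_{i+1})\le\Theta_s(p_i)+3t\le m_1(p)+3t .$$

So m_2(p) ≤ 3t for all p. □

By Jordan's theorem on finite linear groups, the least dimension of a nontrivial representation of a nonabelian finite simple group tends to infinity with its order. Corollary 1 therefore applies to all Cayley graphs of these groups, whatever their degree.

### 4.3 Star model

A *star model* consists of cells V_1, …, V_r, probabilities θ_1, …, θ_r and a random partition Π of r hubs. Each sampled node of V_i attaches to hub i with probability θ_i, independently of everything else. Two sampled nodes are connected if both attach and their hubs lie in one block of Π.

**Theorem 4** *For every finite undirected network, every μ and every 0 < ε ≤ 1/2, there is a star model with at most exp(ε^{−C}) cells and the following property. For every k, draw k nodes independently from μ. The joint law of their cells and their connection pattern under percolation is within total variation distance k²ε of that under the star model.*

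*Proof* Choose unit vectors u_a with inner products τ(a, b). For a cell U of positive mass, let λ_2(U) be the second eigenvalue of T defined using μ conditioned on U. Call U *bad* if λ_2(U) > δ.

The nonzero eigenvalues of that operator are those of the second moment matrix of u_a on U. This matrix differs from the covariance matrix by a term of rank at most one. So on a bad cell, some centered unit projection f of u_a has variance above δ. Since |f| ≤ 2, the mean of |f| is at least δ/2.

Define the energy of a partition as

$$\sum_U\mu(U)\,\|\text{mean of }u_a\text{ on }U\|^2\in[0,1].$$

Splitting a bad cell according to the sign of f raises the energy by at least μ(U)δ²/4. Start with one cell. While the bad cells have total mass above δ, split all of them. This stops within 4/δ³ rounds.

Let μ_i be μ conditioned on the resulting cell V_i. Let K_i be a cluster maximizing μ_i, and put θ_i = E μ_i(K_i). Let y_i be the second largest μ_i-mass of a cluster. For δ a large enough power of ε, Theorem 3 gives

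$$\sum_i\mu(V_i)\,\mathbb E\big[\,|\mu_i(K_i)-\theta_i|+y_i\big]\le\varepsilon.\tag{4.1}$$

Let Π join i and j when K_i = K_j.

Condition on ω and on the cells of the samples. A sample from V_i lies in K_i with probability μ_i(K_i), independently of the others. Couple this event with a coin of bias θ_i. The coupling fails with probability |μ_i(K_i) − θ_i|.

If all these couplings succeed, the two patterns can differ only when a sample outside its K_i shares a cluster with another sample. For a given ordered pair whose first member is in V_i, averaging over the second member bounds this probability by

$$\sum_{C\ne K_i}\mu_i(C)\mu(C)\le y_i .$$

A union bound and (4.1) finish the proof. □

In the star model, seeds in cells i_1, …, i_k activate a further node of cell i with probability

$$\theta_i\,\mathbb E_\Pi\Big[1-\prod_{l:\ i_l\sim_\Pi i}(1-\theta_{i_l})\Big].$$

For fixed Π, this is the activation recursion of Wang et al. (2012) on an in-arborescence of depth two. Theorem 4 justifies it on average for randomly drawn seeds and targets. It makes no such claim for each individual seed set.

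## 5 Future work

The best exponents in Theorems 1 and 3 are unknown. A network with ⌊1/ε⌋ equal, surely connected components shows that the exponent in Theorem 1 is at least 1.

Our results also leave the hub partition Π undescribed. It would be interesting to characterize the laws that can arise, and to know whether they can be approximated by percolation on a graph with poly(1/ε) nodes.

Finally, the proofs rely on cascades being the blocks of a partition. They do not apply to directed networks or to asymmetric probabilities such as the weighted cascade model. A useful next step is to find out how much asymmetry the conclusions tolerate.
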